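# Static Parameter Estimation for ABC Approximations of Hidden Markov Models when the Tolerance is Too Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask what is estimated when the approximate Bayesian computation (ABC) particle log-likelihood of a hidden Markov model is maximized with a tolerance $\epsilon$ that is small for the number of particles $N$. We let $N$ and the number of data $n$ grow whilst $\epsilon\searrow0$, with observations in $\mathbb R^d$. For the Gaussian kernel, the usual condition $N\epsilon^d\to\infty$ does not give consistency. The limit maximizes the likelihood under an explicit lower bound on the heaviness of the tails, and for smaller $\epsilon$ it minimizes a quantization error. For example, with scalar Gaussian data, $\epsilon=N^{-\alpha}$ and $n=N^2$, the variance is overestimated by the factor $2\alpha$ if $1/2<\alpha<1$ and by the factor $3$ if $\alpha>1$. For kernels with tail $r^{-s}$, $s>d$, the condition $N\epsilon^d\to\infty$ is necessary and sufficient for consistency over our class of models. When $N\epsilon^d\to0$, their limit is described by a filter with Poisson–Dirichlet weights. For the non-integrable tail $r^{-d}$, consistency requires no relation between $n$, $N$ and $\epsilon$.

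## 1 Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_k\}$ with transition density $f_\theta(x'|x)$, and observations $Y_k\in\mathbb R^d$ which, given the chain, are independent with densities $g_\theta(y|X_k)$; see [3]. If $g_\theta$ can be sampled but not evaluated, the likelihood may be approximated by the ABC particle filter [11]. At each time this draws $N$ states and $N$ pseudo-observations. It weights each state by a kernel, of bandwidth $\epsilon$, applied to the distance between its pseudo-observation and the datum.

Ehrlich, Jasra and Kantas [7] estimate $\theta$ by passing the resulting log-likelihood estimates to simultaneous perturbation stochastic approximation (SPSA). They bound the bias of the $N=\infty$ log-likelihood and its gradient by $\mathcal O(n\epsilon)$, which favours a small $\epsilon$. In their experiments, however, the error rises again for small $\epsilon$, and they describe it by a fitted curve proportional to $\epsilon+1/\epsilon$. This prompts our question: *when $\epsilon$ is too small, what does the procedure estimate?*

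To our knowledge, existing theory does not answer this. The consistency theory of [4] concerns $N=\infty$, and the finite-$N$ analysis of [18] needs a tractable $g_\theta$. Calvet and Czellar [2] prove convergence of the ABC particle filter and its likelihood estimate when $\epsilon\to0$ and $N\epsilon^d\to\infty$, for a fixed data record. Kernel-based simulated likelihood is studied in [8, 12], where small density estimates are trimmed, and for HMMs in [13]. These works give sufficient conditions for success. Our contributions are the following.

1. For the Gaussian kernel, we locate the threshold for consistency in terms of $n$, $N$, $\epsilon$ and the tails of the data, and we identify the limit beyond it. Failure can occur at the standard bandwidth $N^{-1/(d+4)}$.
2. For integrable polynomial kernels, we prove that $N\epsilon^d\to\infty$ is necessary and sufficient, without trimming and however fast $n$ grows. We also identify the limit when $N\epsilon^d\to0$.
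3. We exhibit kernels for which $\epsilon$ is never too small.

Several of the mechanisms have antecedents for independent data. Hall [10] showed that Kullback–Leibler loss in density estimation depends on the interplay between the tails of the kernel and of the density. In [1] the tails of the Gaussian kernel are thickened to stabilize stochastic approximation. Nearest-neighbour objectives appear in quantization [20] and generative modelling [14], and are known to favour over-dispersed laws [19]. The tail $r^{-d}$ is that of the Hilbert kernel [5, 6].

Section 2 gives the model and the results for the Gaussian kernel. Section 3 treats polynomial kernels, Section 4 gives two examples and Section 5 concludes. The proofs are in the appendix.

## 2 Model and Approximation

### 2.1 Model and Estimation

Let $\Theta$ and $\mathsf X$ be compact metric spaces and let $dx$ be a probability measure on $\mathsf X$. Write $\mathcal P(\mathsf X)$ for the probability measures on $\mathsf X$, $|\cdot|$ for the Euclidean norm and $B(y,r)$ for its balls. The data $Y_{1:n}$ come from the stationary HMM $\{Y_k\}_{k\in\mathbb Z}$ with parameter $\theta_*\in\Theta$. For $\eta\in\mathcal P(\mathsf X)$, the predictive density and the filter update are
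$$
p_{\theta,\eta}(y)=\iint\eta(dx)f_\theta(x'|x)g_\theta(y|x')dx',\qquad
\Phi_{\theta,y}(\eta)(dx')=\frac{\int\eta(dx)f_\theta(x'|x)\,g_\theta(y|x')}{p_{\theta,\eta}(y)}\,dx'.
$$

Fix a kernel $K:[0,\infty)\to(0,\infty)$ and an initial law $\eta_0^N$. At time $k$, the ABC particle filter draws $N$ independent pairs $(X_k^i,U_k^i)$ from $\int\eta^N_{k-1}(dx)f_\theta(x'|x)g_\theta(u|x')dx'du$ and sets
$$
Z_k=\sum_{i=1}^NK\Big(\frac{|Y_k-U_k^i|}{\epsilon}\Big),\qquad
W_k^i=\frac{K(|Y_k-U_k^i|/\epsilon)}{Z_k},\qquad
\eta_k^N=\sum_{i=1}^NW_k^i\delta_{X_k^i}.
$$
Up to a constant, its log-likelihood estimate is $\sum_k\log Z_k$. Offline SPSA reruns the filter with fresh randomness at each evaluation, so the function that it climbs is
$$
L(\theta)=\frac1n\sum_{k=1}^n\mathbb E[\log Z_k\mid Y_{1:n}].
$$
We study any measurable maximizer $\hat\theta$ of $L$, and leave aside the convergence of the optimizer. Relative to [7], we propose from $f_\theta$, use one pseudo-observation per particle and omit the correction added there to the logarithm. Our $\epsilon$ is always a bandwidth, whereas in the Gaussian kernel of [7] it is a variance.

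All limits are along a sequence with $n\to\infty$, $N\to\infty$ and $\epsilon\to0$. For a set $\Theta'$, we write $\hat\theta\to\Theta'$ if the distance from $\hat\theta$ to $\Theta'$ tends to zero in probability. Put $q_\theta(y)=\int g_\theta(y|x)dx$ and
$$
b_\theta(y)=\sup_{0<r\le1+|y|}r\Big(\int_{B(y,r)}q_\theta\Big)^{-1/d},\qquad b(y)=\sup_\theta b_\theta(y).
$$

**(A1)** *Mixing.* $f_\theta(x'|x)$ is jointly continuous and $c\le f_\theta(x'|x)\le1/c$ for some $c\in(0,1)$.

**(A2)** *Regularity of the Likelihood.* $g_\theta(y|x)$ is jointly continuous, positive and bounded, and $\sup_{\theta,x}\int|u|^\varrho g_\theta(u|x)du<\infty$ for some $\varrho>0$.

**(A3)** *Logarithmic Moment.* $\mathbb E\log b(Y_1)<\infty$.

**(A4)** *Tails.* There is a continuous $\theta\mapsto\tau_\theta\in(0,\infty)$, with $\tau_{\theta_*}=1$, such that uniformly in $\theta$
$$
\frac{-\log(|y|^dq_\theta(y))}{H(|y|)}\to\frac1{\tau_\theta}\qquad(|y|\to\infty).
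$$
Here either $H(r)=\kappa_0r^{\kappa_1}$ with $\kappa_0,\kappa_1>0$, and we set $\xi=0$, or $H(r)=\nu_*\log(1+r)$ with $\nu_*>0$, and we set $\xi=1/\nu_*$. In both cases $a=1-2\xi$.

Thus $\tau_\theta$ measures the heaviness of the tails relative to the truth. Given (A1-2), assumption (A4) implies (A3); see (3) below. Unlike in [7], $g_\theta$ is not bounded away from zero.

### 2.2 Limiting Filters

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. For $0<m<1$ let
$$
w_i=\Gamma_i^{-1/m}\Big/\sum_l\Gamma_l^{-1/m},
$$
the Poisson–Dirichlet $(m,0)$ weights [16]. For $m=0$ let $w=(1,0,0,\dots)$. Write $M^m_{\theta,y}(\eta,\cdot)$ for the law of $\sum_iw_i\delta_{X^i}$, where the $X^i$ are i.i.d. from $\Phi_{\theta,y}(\eta)$ and independent of $w$. Let $M^1_{\theta,y}(\eta,\cdot)$ be the point mass at $\Phi_{\theta,y}(\eta)$. So $m=0$ is a one-particle filter and $m=1$ is the exact filter.

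**Proposition 2.1.** *Assume (A1-2). For any $m\in[0,1]$, $\theta\in\Theta$ and sequence $\{y_k\}_{k\le0}$, there is exactly one family $\{\pi_k\}_{k\le0}$ of laws on $\mathcal P(\mathsf X)$ with $\pi_k=\pi_{k-1}M^m_{\theta,y_k}$ for all $k\le 0$.*

Given the data, let $\eta^{\theta,m}$ have the law $\pi_0$ associated to $\{Y_k\}_{k\le0}$, and define
$$
\ell_m(\theta)=\mathbb E\log p_{\theta,\eta^{\theta,m}}(Y_1),\qquad
Q(\theta)=\mathbb E\big[p_{\theta,\eta^{\theta,0}}(Y_1)^{-2/d}\big]\in(0,\infty].
$$
The function $\ell=\ell_1$ is the usual limiting log-likelihood. It is maximized at $\theta_*$ by Jensen's inequality. We call $\hat\theta$ *consistent* if $\hat\theta\to\arg\max\ell$.

### 2.3 Results

In this section $K(r)=e^{-r^2/2}$ and $\epsilon=N^{-\alpha+o(1)}$. We begin with $0<\alpha<1/d$, for which $N\epsilon^d\to\infty$. Suppose that $\log n/\log N\to\beta\in(0,\infty]$, with $\beta<\infty$ if $a\le0$. With $x^+=\max(x,0)$ and division by zero read as $\infty$, define
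$$
t_0=\min\Big\{\beta,\frac{2\alpha}{a^+}\Big\},\qquad
\tau_c=\frac{t_0}{(1-d\alpha+dat_0/2)^+}.\tag{1}
$$

**Theorem 2.1.** *Assume (A1-2) and (A4), let $0<\alpha<1/d$, and suppose that $\tau_\theta>\tau_c$ for some $\theta\in\Theta$. Then*
$$
\hat\theta\to\Big\{\theta:\ \tau_\theta\ge\tau_c,\ \ \ell(\theta)\ge\sup_{\theta':\,\tau_{\theta'}>\tau_c}\ell(\theta')\Big\}.
$$
*In particular, $\hat\theta$ is consistent if $\tau_c<1$, and it stays away from $\theta_*$ with probability tending to one if $\tau_c>1$.*

**Remark 2.1.** If $\{\tau_\theta>\tau_c\}$ is dense in $\{\tau_\theta\ge\tau_c\}$, the limit is the set of maximizers of $\ell$ subject to $\tau_\theta\ge\tau_c$. The constraint comes from a vanishing fraction of the data. An observation at distance $D$ from the nearest pseudo-observation costs about $D^2/2\epsilon^2$, and the estimator thickens the tails until these costs are negligible.

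**Theorem 2.2.** *Assume (A1-2) and (A4), let $\alpha>1/d$, and suppose that $a\tau_\theta>2/d$ for some $\theta\in\Theta$. Then, at any rate of growth of $n$,*
$$
\hat\theta\to\Big\{\theta:\ Q(\theta)\le\inf_{\theta':\,a\tau_{\theta'}>2/d}Q(\theta')\Big\}.
$$

**Remark 2.2.** By (A1) and (A4), $Q(\theta)=\infty$ when $a\tau_\theta<2/d$. So, apart from the borderline $a\tau_\theta=2/d$, the limit minimizes $Q$. It no longer depends on $\alpha$, so the bias saturates as $\epsilon$ decreases.

The proofs of both theorems are in Appendix B.

## 3 Choice of Kernel

We say that $K$ is *polynomial of order $s$* if it is continuous, positive and non-increasing, and $r^sK(r)\to1$ as $r\to\infty$. An example is $(1+r^2)^{-s/2}$. Such a kernel is integrable over $\mathbb R^d$ only if $s>d$, but the algorithm never uses its integral. The following is proved in Appendix C.

**Theorem 3.1.** *Let $K$ be polynomial of order $s\ge d$, and let $n$ grow at any rate. In (a) and (b) assume (A1-3); there $A$ is a constant depending only on $d,K,N,\epsilon$.*

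*(a) If $s>d$ and $N\epsilon^d\to\infty$, or if $s=d$, then $\sup_\theta|L(\theta)-A-\ell(\theta)|\to0$ in probability, and $\hat\theta$ is consistent.*

*(b) If $s>d$ and $N\epsilon^d\to0$, then $\sup_\theta|L(\theta)-A-\frac sd\ell_{d/s}(\theta)|\to0$ in probability, and $\hat\theta\to\arg\max\ell_{d/s}$.*

*(c) If $s>d$ and $N\epsilon^d\to\lambda\in[0,\infty)$, there is a two-state HMM satisfying (A1-4), with $\Theta=\{0,\theta_*\}$ and $\ell(0)<\ell(\theta_*)$, such that $\mathbb P(\hat\theta=0)\to1$.*

**Remark 3.1.** On passing to subsequences in (c), one obtains a characterization. For $s\ge d$, the estimator is consistent for all models satisfying (A1-3) *if and only if* $s=d$ or $N\epsilon^d\to\infty$.

**Remark 3.2.** If $f_\theta(x'|x)$ does not depend on $x$, then $\ell_m=\ell$ for every $m$, and (b) gives consistency. The failure at $\lambda=0$ in (c) is therefore due to the dependence in the hidden chain. The weights remain Poisson–Dirichlet however large $N$ is, so the filter remains random.

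## 4 Examples

Consider $Y_k=\zeta_\theta(X_k)+\sigma V_k$, where $\zeta$ is continuous, the $V_k$ are i.i.d., $\sigma>0$ is a component of $\theta$ and (A1) holds. We suppose that $\Theta$ is large enough for the theorems to apply.

### 4.1 Gaussian Noise

If $V_k\sim\mathcal N(0,I_d)$, then (A4) holds with $a=1$ and $\tau_\theta=\sigma^2/\sigma_*^2$. For $d\ge2$ and $\alpha<1/d$, (1) gives $\tau_c<1$, and the Gaussian kernel is consistent. For $d=1$ and $\alpha<1$,
$$
\tau_c=\min\Big\{2\alpha,\ \frac{2\beta}{2-2\alpha+\beta}\Big\}.
$$
This exceeds one exactly when $\alpha>1/2$ and $\beta>2-2\alpha$.

To see all the regimes, take $d=1$, $\zeta=0$, $\beta\ge2$, and let $\theta=\sigma$ range over an interval containing $[\sigma_*,2\sigma_*]$. Then $\ell$ is unimodal with mode $\sigma_*$. Also $Q$ is infinite for $\tau\le2$ and proportional to $\tau^{3/2}(\tau-2)^{-1/2}$ for $\tau>2$, with its minimum at $\tau=3$. Hence, in probability,
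$$
\frac{\hat\sigma^2}{\sigma_*^2}\to
\begin{cases}1,&0<\alpha\le1/2,\\ 2\alpha,&1/2<\alpha<1,\\ 3,&\alpha>1.\end{cases}
$$

### 4.2 Student Noise

Let $d=1$ and let $V_k$ be Student with $\nu$ degrees of freedom, $\nu$ being a component of $\theta$. Then $\tau_\theta=\nu_*/\nu$ and $a=1-2/\nu_*$. Use the Gaussian kernel with the standard bandwidth $\epsilon=N^{-1/5}$.

For $\nu_*=3$ and $\beta\ge6/5$ we get $\tau_c=6/5$, so $\hat\nu\le5/2+o_{\mathbb P}(1)$. For Cauchy noise, $\nu_*=1$ and $\tau_c=10\beta/(8-5\beta)^+$. This crosses one at $\beta=8/15$, that is, at $N=n^{15/8}$ particles. With $N=n$ one has $\hat\nu\le0.3+o_{\mathbb P}(1)$. In contrast, at the same bandwidth any polynomial kernel of order $s\ge1$ is consistent, however slowly $N$ grows with $n$.

## 5 Summary

We have identified what the ABC particle log-likelihood estimates when the tolerance is small, and shown that the answer is governed by the tail of the kernel. The results concern consistency and not rates. In particular, the robustness of $s=d$ can be expected to cost a logarithmic rate, as for the Hilbert kernel [15].

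Some cases remain open. We have not identified the limit when $N\epsilon^d\to\lambda\in(0,\infty)$, nor when $\Theta$ contains no sufficiently heavy-tailed parameter in Theorems 2.1 and 2.2. It would also be of interest to weaken (A1) so as to cover non-compact hidden states.

## Appendix A: Notations

The space $\mathcal P(\mathsf X)$ carries the weak topology and is compact. Total variation, $\|\cdot\|$, is the supremum over sets, and $\omega$ is the volume of $B(0,1)$. The constant $C$ may change between lines, but does not depend on $\theta,\eta,y,n,N,\epsilon$. We take $\epsilon\le1$ and $N>8/\varrho$. By (A1),
$$
cq_\theta\le p_{\theta,\eta}\le q_\theta/c.\tag{2}
$$
The same bounds, at $\theta_*$, hold for the density of $Y_k$ given its past. By (A1-2), $p_{\theta,\eta}(y)$ and $\Phi_{\theta,y}(\eta)$ are continuous in $(\theta,\eta,y)$, the latter in total variation.

A *step from $(\theta,\eta,y)$* is one iteration of the particle filter from $\eta$, with datum $y$. We drop the time index and call the output $\eta'$. The $U^i$ are i.i.d. with density $p_{\theta,\eta}$. Given these, the $X^i$ are independent with laws $\Phi_{\theta,U^i}(\eta)$. Set
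$$
R_i=|y-U^i|,\qquad D=\min_iR_i,\qquad F(r)=\int_{B(y,r)}p_{\theta,\eta},
$$
$$
T_i=F(R_i),\qquad Z^\circ=\sum_iK(T_i^{1/d}/\epsilon).
$$
The $T_i$ are i.i.d. uniform on $(0,1)$, so the law of $Z^\circ$ does not depend on $(\theta,\eta,y)$.

Where needed, $j$ indexes the sequence $(n,N,\epsilon)$. We say that $G_j\to G$ *continuously* if $G_j(z_j)\to G(z)$ whenever $z_j\to z$. On a compact metric space this implies that $G$ is continuous and that the convergence is uniform. For fixed $j$, the expectations below, including $L$, are continuous in $\theta$ by Scheffé's lemma and Lemma D.1. Thus maximizers exist and the suprema are measurable.

## Appendix B: Limits for the Gaussian Kernel

Let $D_k=\min_i|Y_k-U_k^i|$ and $S(\theta)=n^{-1}\sum_k\mathbb E[D_k^2\mid Y_{1:n}]$. For each $\delta>0$, (A2) and (A4) give
$$
b_\theta(y)^d\le C_\delta(1+|y|)^d\exp\{(1+\delta)H(|y|)/\tau_\theta\}.\tag{3}
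$$
Indeed, if $\xi=0$, bound $\int_{B(y,r)}q_\theta$ below by $\omega(r\wedge1)^d\inf_{B(y,1)}q_\theta$. If $\xi>0$, use $B(y,r)\subseteq B(0,1+2|y|)$ for $r\le1+|y|$.

*Proof of Theorem 2.1.* Define $L^+$ as $L$, but with $Z_k\vee1$ inside the logarithm, and let $A=\log\{(2\pi)^{d/2}N\epsilon^d\}$. By Lemmas D.1(c) and D.2(a), the one-step expectation of $\log(Z\vee1)-A$ converges continuously to $\log p_{\theta,\eta}(y)$. Its modulus is at most $C(1+\log b(y))$. Lemma D.3 then gives
$$
\sup_\theta|L^+(\theta)-A-\ell(\theta)|\to0\quad\text{in probability}.\tag{4}
$$
Since $e^{-D^2/2\epsilon^2}\le Z\le Ne^{-D^2/2\epsilon^2}$, we have $Ze^{D^2/2\epsilon^2}\ge Z\vee1$ and
$$
L^+(\theta)-\frac{S(\theta)}{2\epsilon^2}\le L(\theta)\le\min\Big\{L^+(\theta),\ \log N-\frac{S(\theta)}{2\epsilon^2}\Big\}.\tag{5}
$$

Take $\theta'$ with $\tau_{\theta'}>\tau_c$. By (4), (5) and Lemma B.1(a),
$$
L(\hat\theta)-A\ge L(\theta')-A\ge\ell(\theta')-o_{\mathbb P}(1).
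$$
The first upper bound in (5) now gives $\ell(\hat\theta)\ge\ell(\theta')-o_{\mathbb P}(1)$. The second, with Lemma B.1(b), shows that $\sup\{L(\theta)-A:\tau_\theta\le\tau\}\to-\infty$ in probability for each $\tau<\tau_c$. Hence $\mathbb P(\tau_{\hat\theta}\le\tau)\to0$. We conclude by compactness of $\Theta$ and continuity of $\ell$ and $\tau_\theta$. ∎

*Proof of Theorem 2.2.* We have $0\le\log Z+D^2/2\epsilon^2\le\log N$ and $\epsilon^2N^{2/d}\log N\to0$. So, uniformly in $\theta$,
$$
-2\epsilon^2N^{2/d}L(\theta)=N^{2/d}S(\theta)+o(1).
$$

Fix $\Lambda>0$ and apply Lemmas D.2(c) and D.3 to the one-step expectation of $\Lambda\wedge(N^{2/d}D^2)$. This gives $N^{2/d}S(\theta)\ge Q_\Lambda(\theta)-o_{\mathbb P}(1)$ uniformly in $\theta$, where
$$
Q_\Lambda(\theta)=\mathbb E\Big[\Lambda\wedge\Big(\frac{\Gamma_1}{\omega p_{\theta,\eta^{\theta,0}}(Y_1)}\Big)^{2/d}\Big]
$$
is continuous and $\Gamma_1$ is independent of the other variables. As $\Lambda\uparrow\infty$, $Q_\Lambda\uparrow C_dQ$, with $C_d=\mathbb E(\Gamma_1/\omega)^{2/d}$.

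If $a\tau_{\theta'}>2/d$, then $2\xi+2/(d\tau_{\theta'})<1$, so $\mathbb E\,b_{\theta'}(Y_1)^2<\infty$ by (3). Lemma D.1(a) then allows us to apply Lemma D.3 on $\{\theta'\}$ without truncation, and $N^{2/d}S(\theta')\to C_dQ(\theta')<\infty$ in probability. Therefore
$$
Q_\Lambda(\hat\theta)\le C_dQ(\theta')+o_{\mathbb P}(1).
$$
Let $Q_*$ be the infimum in the statement. Each compact set $\{Q_\Lambda\le C_dQ_*+1/\Lambda\}$ contains $\hat\theta$ with probability tending to one. These sets decrease to $\{Q\le Q_*\}$, which proves the result. ∎

### B.1 Technical Result for the Nearest Pseudo-Observation

**Lemma B.1.** *Under the conditions of Theorem 2.1:*

*(a) if $\tau_\theta>\tau_c$, then $S(\theta)/\epsilon^2\to0$ in probability;*

*(b) if $0<\tau<\tau_c$, there is a $\delta>0$ such that $\inf\{S(\theta)/\epsilon^2:\tau_\theta\le\tau\}\ge N^\delta$ with probability tending to one.*

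*Proof.* For $t\ge0$, define $r(t)$ by $H(r(t))=t\log N$. By (2) and (A4),
$$
1+r(t)=N^{\xi t+o(1)},\qquad\mathbb P(|Y_1|\ge r(t))=N^{-t+o(1)}.
$$
Put
$$
h_\tau(t)=2\alpha-at-\tfrac2d(1-t/\tau)^+.
$$
This is the minimum of two affine functions. The first, $2\alpha-at$, is positive on $[0,t_0)$ and negative for $t_0<t\le\beta$. The second, $2\alpha-at-\frac2d(1-t/\tau)$, is negative at $0$. By (1), its value at $t_0$ is negative if $\tau>\tau_c$ and positive if $\tau<\tau_c$. Hence $h_\tau<0$ on $[0,\beta]$ if $\tau>\tau_c$, whilst $h_\tau(t)>0$ for some $t\in(0,t_0)$ if $\tau<\tau_c$.

(a) Write $h=h_{\tau_\theta}$. By Lemma D.1(a) and (3), any step with $|y|\le r(t)$ satisfies
$$
\epsilon^{-2}\,\mathbb ED^2\le N^{2\alpha+2\xi t-\frac2d(1-t/\tau_\theta)^++o(1)}=N^{h(t)+t+o(1)},
$$
uniformly in $\eta$. The data with $r(t-\delta)\le|Y_k|\le r(t)$ therefore contribute at most $N^{h(t)+\delta+o(1)}$ to $\mathbb E S(\theta)/\epsilon^2$. If $h<0$ on $[0,\bar t\,]$, a sufficiently fine finite partition shows that the data with $|Y_k|\le r(\bar t)$ contribute $o(1)$.

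If $\beta<\infty$, choose such a $\bar t>\beta$. With probability tending to one there are then no other data. If $\beta=\infty$, then $a>0$ and we choose $\bar t>2\alpha/a$. By Lemma D.1(a) the other data contribute at most
$$
C\epsilon^{-2}\,\mathbb E\big[(1+|Y_1|)^2;|Y_1|>r(\bar t)\big]=N^{2\alpha-a\bar t+o(1)}\to0.
$$

(b) Take $t\in(0,t_0)$ with $\delta=h_\tau(t)/4>0$, and set
$$
\rho=N^{\xi t-(1-t/\tau)^+/d-\delta},
$$
so that $\rho=o(r(t))$. If $|y|\ge r(t)$ and $\tau_\theta\le\tau$, then (A4) gives $q_\theta\le N^{-d\xi t-t/\tau+o(1)}$ on $B(y,\rho)$, uniformly. By (2),
$$
\mathbb P(D\le\rho)\le NF(\rho)\le N^{-d\delta+o(1)}.
$$
So eventually $\mathbb ED^2\ge\rho^2/2$ for all such $\theta,y$ and all $\eta$.

Again by (2), the number of $k\le n$ with $|Y_k|\ge r(t)$ stochastically dominates a binomial variable with mean $nN^{-t+o(1)}$. This mean diverges because $t<\beta$. Thus, with probability tending to one, the infimum is at least
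$$
\epsilon^{-2}N^{-t+o(1)}\rho^2=N^{h_\tau(t)-2\delta+o(1)}\ge N^\delta.\qquad∎
$$

## Appendix C: Limits for Polynomial Kernels

*Proof of Theorem 3.1.* Let $G_j(\theta,\eta,y)$ be the one-step expectation of $\log(Z/Z^\circ)$. Then
$$
L(\theta)=\mathbb E\log Z^\circ+\frac1n\sum_k\mathbb E[G_j(\theta,\eta^N_{k-1},Y_k)\mid Y_{1:n}].
$$
By Lemmas D.1(b) and D.2, $|G_j|\le C(1+\log b(y))$ and $G_j\to\varphi(\omega p_{\theta,\eta}(y))$ continuously in $(\theta,\eta)$. Here $\varphi(v)=\log v$ in case (a) and $\varphi(v)=\frac sd\log v$ in case (b). Lemma D.3 proves both parts.

We turn to (c). If $\lambda>0$, the same lemmas give the same convergence with $\varphi(v)=\mathbb E\log\Sigma_v-\mathbb E\log\Sigma_1$, where $\Sigma_v$ is defined in Lemma D.2(d). The Laplace functional of the Poisson process gives $\mathbb Ee^{-t\Sigma_v}=e^{-v\Psi(t)}$, with
$$
\Psi(t)=\lambda\int_0^\infty\big(1-e^{-tK(x^{1/d})}\big)dx.
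$$
Note that $\Psi(t)\le Ct$, and that $\Psi(t)\ge t^{d/s}/C$ for $t\ge1$. Using $\log x=\int_0^\infty(e^{-t}-e^{-tx})dt/t$, we obtain
$$
\varphi(v)=\int_0^\infty\big(e^{-\Psi(t)}-e^{-v\Psi(t)}\big)\frac{dt}t.
$$
Thus $\varphi$ is smooth on $(0,\infty)$ and $\varphi''<0$. This is also true for $\lambda=0$.

**The model.** Let $\mathsf X=\{-1,1\}$ with the uniform measure, and let $p_0$ be the standard normal density on $\mathbb R^d$. Let $\psi\not\equiv0$ be continuous, odd and compactly supported, with $|\psi|\le1$. For $0\le\theta\le1/2$ put
$$
f(x'|x)=1+xx'/2,\qquad g_\theta(y|x)=p_0(y)\{1+\theta x\psi(y)\}.
$$
Then $q_\theta=p_0$, (A1-4) hold, and each $Y_k$ has density $p_0$. The observations are independent at $\theta=0$, whilst $\psi(Y_0)$ and $\psi(Y_1)$ are correlated at $\theta_*>0$. Hence $\ell(0)<\ell(\theta_*)$.

Writing $\bar\eta$ for the mean of $\eta$, we have
$$
p_{\theta,\eta}=p_0\,(1+\theta\bar\eta\psi/2),\qquad
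\overline{\Phi_{\theta,y}(\eta)}=\frac{\bar\eta/2+\theta\psi(y)}{1+\theta\bar\eta\psi(y)/2}.
$$
The last expression has modulus at most $\min\{4/5,\ |\bar\eta|/2+\theta\}$. So the mean of the exact stationary filter has modulus at most $2\theta_*$. Consequently the density of $Y_k$ given its past is $p_0\,(1+\mathcal O(\theta_*^2))$. Here and below the implied constants do not depend on $\theta_*$.

**Expansion of the objective.** Put $v_0=\omega p_0$. Uniformly in $y$ and $|z|\le1/4$,
$$
\varphi(v_0(1+z\psi))-\varphi(v_0)=z\chi_1-z^2\chi_2+\mathcal O(|z|^3).
$$
The function $\chi_1=v_0\varphi'(v_0)\psi$ is bounded and odd. The function $\chi_2=-v_0^2\varphi''(v_0)\psi^2/2$ is bounded, with $\int\chi_2p_0>0$.

The convergence of $G_j$ is uniform in $\eta$ and dominated, so we may replace $G_j$ by its limit in $L(\theta_*)-L(0)$ at a cost of $o_{\mathbb P}(1)$. We then expand with $z=\theta_*\bar\eta^N_{k-1}/2$. The conditional moments of $\bar\eta^N_{k-1}$ given the data depend only on $Y_{1:k-1}$. By the weak law for bounded martingale differences, we may therefore replace $\chi_i(Y_k)$ by its conditional mean given the past, which is $\int\chi_ip_0+\mathcal O(\theta_*^2)$. As $\int\chi_1p_0=0$,
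$$
L(\theta_*)-L(0)=-\frac{\theta_*^2}4\Big(\int\chi_2p_0\Big)\frac1n\sum_{k=1}^n\mathbb E[(\bar\eta^N_{k-1})^2\mid Y_{1:n}]+\mathcal O(\theta_*^3)+o_{\mathbb P}(1).\tag{6}
$$

**The noise in the filter.** Given the pseudo-observations of a step, the $X^i$ are independent with variances at least $9/25$. Hence
$$
\mathbb E[(\bar\eta^N_k)^2\mid Y_{1:n}]\ge\tfrac9{25}e_j(Y_k),\qquad
e_j(y)=\inf_{\theta\le1/2,\ \eta}\mathbb E\max_i(W^i)^2.
$$
By Lemma D.2(b) and (d), the expectation inside the infimum converges continuously to a strictly positive function on a compact set. So $e_j(y)\to e(y)>0$. By bounded convergence and the ergodic theorem, the average in (6) is at least $\frac9{25}\int ep_0-o_{\mathbb P}(1)$, and $\int ep_0$ does not depend on $\theta_*$. Thus
$$
L(\theta_*)-L(0)\le-\theta_*^2/C+C\theta_*^3+o_{\mathbb P}(1),
$$
and any sufficiently small $\theta_*>0$ proves (c). ∎

## Appendix D: Stability of the Limiting Filters

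*Proof of Proposition 2.1.* It suffices to couple two copies of the chain, from any two starting points, so that their total variation distance after $k$ steps tends to zero in probability, uniformly in the starting points and the data. This gives uniqueness. It also shows that the laws obtained by starting at time $-l$ are Cauchy as $l\to\infty$. Their limits form the required family because $M^m_{\theta,y}$ is Feller.

For $m=1$ we use the standard fact that, under (A1), two exact filters are within $(1-c^2)^k$ after $k$ steps [3, Chapter 4]. For $m<1$ we contract a truncated distance, a device used in [9].

Let $\Delta=\|\eta-\tilde\eta\|$ and write $\Phi=\Phi_{\theta,y}$. The two predicted state densities are at least $c$ and differ by at most $\Delta/c$. Also, both updates dominate $c^2g_\theta(y|x)dx/q_\theta(y)$. These facts give
$$
\|\Phi(\eta)-\Phi(\tilde\eta)\|\le\min\{2\Delta/c^2,\ 1-c^2\}.
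$$
Use the same weights in both copies, and couple each pair $(X^i,\tilde X^i)$ maximally and independently. The new distance satisfies $\Delta'\le\sum_iw_i\mathbb I\{X^i\ne\tilde X^i\}$.

Fix $\gamma\in(m,1)$. Then $C_\gamma=\sum_i\mathbb Ew_i^\gamma$ is finite. Indeed, for $m>0$ we have $w_i\le(\Gamma_1/\Gamma_i)^{1/m}$, and $\Gamma_1/\Gamma_i$ is Beta$(1,i-1)$, so $\mathbb Ew_i^\gamma=\mathcal O(i^{-\gamma/m})$. By subadditivity,
$$
\mathbb E(\Delta')^\gamma\le2C_\gamma\Delta/c^2.
$$
Choose $\Delta_0>0$ with $2C_\gamma\Delta_0^{1-\gamma}/c^2\le1/2$, and let $\mathcal V(\Delta)=1\wedge(\Delta/\Delta_0)^\gamma$. For $\Delta\le\Delta_0$ we get $\mathbb E\mathcal V(\Delta')\le\mathcal V(\Delta)/2$.

Next choose $I$ with $\mathbb P(\sum_{i>I}w_i\le2^{-1/\gamma}\Delta_0)\ge1/2$. The first $I$ pairs agree with probability at least $c^{2I}$, independently of the weights. So for $\Delta>\Delta_0$ we get $\mathbb E\mathcal V(\Delta')\le1-c^{2I}/4$. In both cases $\mathbb E\mathcal V(\Delta')\le(1-c^{2I}/4)\mathcal V(\Delta)$, and we conclude by iterating. ∎

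### D.1 Technical Results for the Particle Filter

**Lemma D.1.** *Assume (A1-2). For a step from $(\theta,\eta,y)$:*

*(a) $(\mathbb ED^4)^{1/2}\le C\min\{(1+|y|)^2,\ N^{-2/d}b_\theta(y)^2\}$;*

*(b) if $K$ is polynomial, the $\mathbb L_2$-norm of $\log(Z/Z^\circ)$ is at most $C(1+\log b(y))$;*

*(c) if $K$ is Gaussian and $N\epsilon^d\ge1$, the same bound holds for $\log\{(Z\vee1)/(N\epsilon^d)\}$.*

*Proof.* Note that $b_\theta(y)\ge1+|y|$ and $F(r)\le Cr^d$. By (2), and since $B(y,1+|y|)\supseteq B(0,1)$,
$$
F(r)\ge c\,r^d/b_\theta(y)^d\quad(r\le1+|y|),\qquad F(r)\ge1/C\quad(r>1+|y|).\tag{7}
$$

(a) Let $V=\min_i|U^i|$. Since $\mathbb P(V>r)\le(1\wedge Cr^{-\varrho})^N$, we have $\mathbb EV^8\le C$. Clearly $D\le(1+|y|)(1+V)$. Combining this with the two cases of (7) gives
$$
D\le Cb_\theta(y)(1+V)\min_iT_i^{1/d}.
$$
Now apply Cauchy–Schwarz and $\mathbb E\min_iT_i^{8/d}\le CN^{-8/d}$.

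(b) The bounds on $F$ give
$$
T_i^{1/d}/C\le R_i\le Cb(y)(1+R_i)T_i^{1/d}.
$$
As $K(r)$ is comparable to $(1+r)^{-s}$, we have $K(tr)\ge t^{-s}K(r)/C$ for $t\ge1$. Hence $Z\le CZ^\circ$. With $W_i^\circ=K(T_i^{1/d}/\epsilon)/Z^\circ$, Jensen's inequality gives
$$
\log(Z/Z^\circ)\ge-C-s\log b(y)-s\sum_iW_i^\circ\log(1+R_i).
$$
The $W_i^\circ$ and the $R_i$ are oppositely ordered. By Chebyshev's sum inequality, the last sum is at most
$$
\frac1N\sum_i\log(1+R_i)\le\log b(y)+\frac1N\sum_i\log(1+|U^i|).
$$
The final average is bounded in $\mathbb L_2$ by (A2).

(c) Let $V=(Z\vee1)/(N\epsilon^d)$, so that $\mathbb EV\le C$. The number $N'$ of $i$ with $R_i\le\epsilon$ is binomial, and $\mathbb E(1+N')^{-1}\le1/(NF(\epsilon))$. As $Z\vee1\ge(1+N')/C$, (7) gives $\mathbb EV^{-1}\le Cb(y)^d$. These two moment bounds imply the claim. ∎

**Lemma D.2.** *Assume (A1-2). Fix $y$, let $(\theta_j,\eta_j)\to(\theta,\eta)$ and put $v=\omega p_{\theta,\eta}(y)$. Consider steps from $(\theta_j,\eta_j,y)$.*

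*(a) Suppose that $N\epsilon^d\to\infty$ and $K$ is Gaussian or polynomial of order $s>d$. Then, in probability, $\eta'\to\Phi_{\theta,y}(\eta)$, $Z/Z^\circ\to v$ and $Z/(N\epsilon^d)\to p_{\theta,\eta}(y)\int K(|u|)du$. If $s=d$, the first two limits hold with no condition on $N\epsilon^d$.*

*(b) If $s>d$ and $N\epsilon^d\to0$, the ranked weights converge in law to $w$ with $m=d/s$, the law of $\eta'$ tends to $M^{d/s}_{\theta,y}(\eta,\cdot)$, and $Z/Z^\circ\to v^{s/d}$ in probability.*

*(c) If $K$ is Gaussian and $\epsilon=N^{-\alpha+o(1)}$ with $\alpha>1/d$, the law of $\eta'$ tends to $M^0_{\theta,y}(\eta,\cdot)$, and $N^{2/d}D^2\to(\Gamma_1/v)^{2/d}$ in law.*

*(d) If $s>d$ and $N\epsilon^d\to\lambda\in(0,\infty)$, then $(Z,Z^\circ)\to(\Sigma_v,\Sigma_1)$ in law, where $\Sigma_v=\sum_iK(\{\Gamma_i/(\lambda v)\}^{1/d})$. Also $\max_iW^i$ converges in law to a strictly positive variable.*

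*Proof.* We use throughout that $F'(r)\le Cr^{d-1}$, and that $F'(r)/r^{d-1}\to dv$ as $r\to0$ and $j\to\infty$ jointly.

(a) It suffices to prove the limits for $Z$, together with
$$
\max_iW^i\to0,\qquad\sum_iW^i\,\mathbb I\{R_i>r\}\to0\quad\text{for each }r>0,\tag{8}
$$
in probability. Indeed, condition on the $U^i$ and integrate a continuous function against $\eta'$. The first limit in (8) makes the conditional variance vanish. The second, with the continuity of $\Phi$, identifies the limit of the conditional mean.

Let $K$ be integrable. By dominated convergence, $\mathbb EZ\sim N\epsilon^dp_{\theta,\eta}(y)\int K(|u|)du$, and the terms with $R_i>r$ contribute $o(N\epsilon^d)$ to this mean. Each term is at most $K(0)$, so $\operatorname{Var}Z\le K(0)\mathbb EZ$. This proves (8) and the limit of $Z/(N\epsilon^d)$.

Let $s=d$. Put
$$
\epsilon_1=\epsilon\vee N^{-1/d},\qquad J=\log(1/\epsilon_1)\to\infty,\qquad r_0=(N\sqrt J)^{-1/d}.
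$$
Since $\mathbb P(D<r_0)\le C/\sqrt J$, we may replace $\epsilon^{-d}Z$ by $\sum_iV_i$, where
$$
V_i=\epsilon^{-d}K(R_i/\epsilon)\,\mathbb I\{R_i\ge r_0\}\le C\min\{(\epsilon\vee R_i)^{-d},\ N\sqrt J\}.
$$
Fix a large $\Lambda$ and a small $r$, and split $\mathbb EV_1$ into three ranges.

- The range $R_1\le\Lambda\epsilon_1$ contributes at most $C(1+\log\Lambda+\log J)$.
- The range $R_1>r$ contributes at most $Cr^{-d}$.
- In between, the integrand $\epsilon^{-d}K(x/\epsilon)F'(x)$ equals $dv/x$ up to a factor which, for large $j$, is arbitrarily close to one when $\Lambda$ is large and $r$ is small.

Hence $\mathbb EV_1\sim dvJ$, and $\operatorname{Var}\sum_iV_i\le CN^2J^{3/2}$. So $\sum_iV_i/(NJ)\to dv$ in probability. The largest term is $\mathcal O(N\sqrt J)$, and the terms with $R_i>r$ sum to $\mathcal O(N)$, which proves (8).

Finally, $Z^\circ$ has the law of $Z$ for the uniform density on $B(y,1)$. Both calculations apply to it with $v=1$, so $Z/Z^\circ\to v$.

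(b), (d) Order the particles so that $R_1<\dots<R_N$. For each fixed $I$, $(NT_i)_{i\le I}\to(\Gamma_i)_{i\le I}$ in law, and $vR_i^d/T_i\to1$ in probability for $i\le I$.

Put $\lambda_j=N\epsilon^d$. The $i$th terms of both $\lambda_j^{-s/d}Z$ and $\lambda_j^{-s/d}Z^\circ$ are at most $C(NT_i)^{-s/d}$, and
$$
\mathbb E\sum_i(NT_i)^{-s/d}\,\mathbb I\{NT_i>\Lambda\}\le\int_\Lambda^\infty t^{-s/d}dt.
$$
So the terms with $i>I$ are negligible in probability as $I\to\infty$, uniformly in $j$. We may therefore pass to the limit term by term, in the space of summable sequences. This gives (d).

In case (b), the $i$th terms are asymptotic to $\{v/(NT_i)\}^{s/d}$ and $(NT_i)^{-s/d}$ respectively. This gives the limits of $Z/Z^\circ$ and of the weights. Given all the $U^i$, the law of $(X^1,\dots,X^I)$ tends to $\Phi_{\theta,y}(\eta)^{\otimes I}$ in total variation, in probability. The limit of $\eta'$ follows.

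(c) With the same ordering, $N^{2/d}(R_1^2,R_2^2)\to v^{-2/d}(\Gamma_1^{2/d},\Gamma_2^{2/d})$ in law. As $N^{-2/d}\epsilon^{-2}$ grows like a positive power of $N$,
$$
1-W^1\le N\exp\{-(R_2^2-R_1^2)/2\epsilon^2\}\to0
$$
in probability. The law of $X^1$ tends to $\Phi_{\theta,y}(\eta)$, as before. ∎

**Lemma D.3.** *Suppose that case (a), (b) or (c) of Lemma D.2 holds, with $m=1$, $d/s$ or $0$ respectively. Let $\Theta_0\subseteq\Theta$ be compact. Suppose that, for each $y$, $G_j(\cdot,\cdot,y)\to G(\cdot,\cdot,y)$ continuously on $\Theta_0\times\mathcal P(\mathsf X)$, and that $|G_j(\theta,\eta,y)|\le\bar G(y)$ with $\mathbb E\bar G(Y_1)<\infty$. Then $\theta\mapsto\mathbb EG(\theta,\eta^{\theta,m},Y_1)$ is continuous on $\Theta_0$ and, in probability,*
$$
\sup_{\theta\in\Theta_0}\Big|\frac1n\sum_{k=1}^n\mathbb E[G_j(\theta,\eta^N_{k-1},Y_k)\mid Y_{1:n}]-\mathbb EG(\theta,\eta^{\theta,m},Y_1)\Big|\to0.
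$$

*Proof.* Fix a data sequence $\mathbf y=\{y_k\}_{k\le1}$. Let $\theta_j\to\theta$ and $l_j\to\infty$, and start the $j$th particle filter, with parameter $\theta_j$, at time $-l_j$. By compactness and diagonal extraction, every subsequence has a further subsequence along which the laws of the particle measures converge at all times $k\le0$.

By Lemma D.2, the one-step kernels applied to any continuous function converge continuously. The limiting laws therefore satisfy $\pi_k=\pi_{k-1}M^m_{\theta,y_k}$. By Proposition 2.1 they do not depend on the subsequence. Hence
$$
\mathbb EG_j(\theta_j,\eta^N_0,y_1)\to\mathcal G(\theta,\mathbf y):=\int G(\theta,\eta,y_1)\pi_0(d\eta).
$$
The sequences were arbitrary. So $\mathcal G(\cdot,\mathbf y)$ is continuous, and the convergence is uniform in $\theta$ as $\min(j,l)\to\infty$, where $-l$ is the starting time.

By stationarity of the data and dominated convergence,
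$$
\mathbb E\sup_{\theta\in\Theta_0}\Big|\mathbb E[G_j(\theta,\eta^N_{k-1},Y_k)\mid Y_{1:k}]-\mathcal G(\theta,\{Y_{i+k-1}\}_{i\le1})\Big|\to0
$$
as $\min(j,k)\to\infty$. These quantities are at most $2\mathbb E\bar G(Y_1)$, so their average over $k\le n$ tends to zero.

The data are ergodic by (A1). It remains to apply the uniform ergodic theorem [17]: averages of a stationary ergodic sequence in $C(\Theta_0)$, with integrable supremum norm, converge uniformly to their mean almost surely. ∎
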